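\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Moment Thresholds for Separable and Core Shrinkage Covariance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separable maximum likelihood estimator of the covariance of a $p_1\times p_2$ random matrix can be computed from very few observations, and it is the target of the core shrinkage estimator of Hoff, McCormack and Zhang. We ask when these two estimators have finite risk. We consider normal data with any nonsingular covariance matrix, any $p_1,p_2\geq 2$, and any sample size $n$ at which the separable estimator is almost surely unique. We show that this estimator is always heavy-tailed, and we determine exactly which moments of it and of its inverse are finite. The thresholds are explicit and depend on the greatest common divisor of $p_1$ and $p_2$. For $m\times m$ data with $m\geq5$, the estimator has a moment of order $\gamma$ if and only if $\gamma<(n-2)(m-5/4)$. In some arbitrarily large dimensions it exists but has no mean. The empirical Bayes core shrinkage estimator has finite squared-error risk exactly when the separable estimator does. Apart from the $2\times2$ case, it has moments of all orders if and only if $n\geq(p_1p_2)^2$.
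\end{abstract}

\section{Introduction}

Data from imaging, genomics and environmental monitoring often take the form of matrices $Y_1,\ldots,Y_n$ of size $p_1\times p_2$, with $n$ small compared to $p=p_1p_2$. The sample covariance $S$ of the vectorized matrices is then of limited use, and a common remedy is to fit a normal model with a separable covariance $\Sigma_2\otimes\Sigma_1$ \citep{dawid,dutilleul}. \citet{hmz} showed that the resulting maximum likelihood estimator (MLE) $\hat K$ is one part of a decomposition $S=\hat K^{1/2}\hat C\hat K^{1/2}$ into a Kronecker covariance and a core. They proposed the core shrinkage estimator
\[
\hat\Sigma=(1-\hat w)S+\hat w\hat K,
\]
with $\hat w$ chosen by empirical Bayes. They proved that it is consistent, compared its squared-error loss with those of $S$ and $\hat K$ by simulation, and left theoretical risk comparisons for future work.

However, a comparison of risks presupposes that the risks are finite. This may seem automatic, since $S$ has exponential tails and $\hat K$ is built from weighted averages of its blocks. But the weights depend on the data, and $\hat K$ can be far larger than $S$. Suppose that $p_1=p_2=2$ and that $S$ is diagonal. If the four matrix entries have the sample variances on the left below, then their fitted variances are those on the right:
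\[
\begin{pmatrix}1&\epsilon^2\\1&1\end{pmatrix},\qquad
\frac{1+\epsilon}{2}\begin{pmatrix}1&\epsilon\\1/\epsilon&1\end{pmatrix}.
\]
A small variance in one corner produces a large estimate in the opposite corner. Whether the risk is finite depends on how often samples of this kind occur.

The existing theory of $\hat K$ does not settle this. The sample sizes at which it exists uniquely were studied by \citet{dkh} and \citet{akrs}, and determined by \citet{dm}. Its asymptotic behavior is treated by \citet{mh}, and that of the sample core by \citet{sh}. Nonasymptotic error bounds have been obtained by \citet{forw} and \citet{hc}. These bounds hold outside an exceptional event, on which they do not control the size of the estimator. We know of no earlier determination of the finite moments of $\hat K$ or $\hat\Sigma$. The closest results in spirit come from numerical analysis, where tails of condition numbers are related to the volume of a neighborhood of the ill-posed problems \citep{demmel}. In particular, \citet{bbv} showed that some tensor decomposition problems have an infinite expected condition number.

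In this article we find the exact moment thresholds of $\hat K$ and $\hat K^{-1}$ for normal data, at every $(p_1,p_2,n)$ with $p_1,p_2\geq2$ for which $\hat K$ is almost surely unique. The thresholds are always finite, and they are the same for all nonsingular population covariance matrices, separable or not. They play the role for the separable model that the degrees-of-freedom conditions for inverse-Wishart moments play for the unstructured model. We then ask whether the empirical Bayes weight protects $\hat\Sigma$ from the tails of its target. It never turns an infinite squared-error risk into a finite one, and for $p>4$ it removes the heavy tail only when $n\geq p^2$.

In the next section we describe the samples near which $\hat K$ is large and state the thresholds. In Section 3 we show that $\hat w$ is controlled by the ordered eigenvalues of the sample core, and use this to study $\hat\Sigma$. Section 4 evaluates the thresholds in some examples, and Section 5 discusses open questions. All proofs are in an appendix.

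\section{Tails of the sample Kronecker covariance}

\subsection{Zero blocks and stable samples}

Write $Y=(Y_1,\ldots,Y_n)$ for a sample, and $AYB$ for the sample with matrices $AY_iB$. Let $S=S(Y)=\sum_iy_iy_i^\top/n$, where $y_i$ is the vectorization of $Y_i$. The sample Kronecker covariance $\hat K=\hat K(Y)=\hat\Sigma_2\otimes\hat\Sigma_1$ is the minimizer of $\log\det K+\tr(K^{-1}S)$ over separable positive definite $K$. It satisfies
\begin{equation}\label{eq:lik}
\hat\Sigma_1=\frac1{np_2}\sum_{i=1}^nY_i\hat\Sigma_2^{-1}Y_i^\top,\qquad
\hat\Sigma_2=\frac1{np_1}\sum_{i=1}^nY_i^\top\hat\Sigma_1^{-1}Y_i .
\end{equation}
The sample core $\hat C=\hat K^{-1/2}S\hat K^{-1/2}$ has trace $p$. Let
\[
\Delta=np_1p_2-p_1^2-p_2^2,\qquad d=\gcd(p_1,p_2).
\]
Except in Propositions \ref{prop:stable} and \ref{prop:generic}, which allow dimensions equal to one, we assume throughout that
\begin{equation}\label{eq:assume}
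p_1,p_2\geq2,\qquad\text{and}\qquad\Delta>0\ \text{ or }\ \Delta=-1,
\end{equation}
and that $y_1,\ldots,y_n$ are i.i.d.\ $N_p(0,\Sigma)$ with $\Sigma$ positive definite. By Theorem 1.2 of \citet{dm}, for $p_1,p_2\geq 2$ the condition on $\Delta$ is necessary and sufficient for $\hat K$ to exist uniquely with probability one.

The introductory example is close to a sample in which one entry vanishes in every matrix. The general form of this degeneracy is as follows.

\begin{definition}
An $s\times t$ \emph{zero block} of $Y$ is a pair of subspaces $U\subset\R^{p_1}$ and $V\subset\R^{p_2}$, of dimensions $s$ and $t$, such that $u^\top Y_iv=0$ for all $u\in U$, $v\in V$ and $i$. Its \emph{excess} is
\[
\delta(s,t)=s/p_1+t/p_2-1.
\]
The sample is \emph{stable} if every zero block with $s,t\geq1$ has negative excess.
\end{definition}

This is the stability condition of \citet{king}, restricted to real subspaces. Its connection to the separable model is due to \citet{akrs}. The following facts are standard, and we include a short proof for the real case.

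\begin{proposition}\label{prop:stable}
The stable samples form an open set, on which $\hat K$ exists uniquely and is continuous. On this set, $\hat K(AYB^\top)=(B\otimes A)\hat K(Y)(B\otimes A)^\top$ for all invertible $A$ and $B$.
\end{proposition}

A given $s\times t$ zero block imposes $nst$ linear conditions on $Y$, while the subspaces have $s(p_1-s)+t(p_2-t)$ free parameters. The difference
\[
q(s,t)=nst-s(p_1-s)-t(p_2-t)
\]
is the negative of an Euler form, familiar from the theory of general quiver representations \citep{schofield}. We will need to know that a zero block of negative excess does not force a sample to be unstable.

\begin{proposition}\label{prop:generic}
Suppose that $\Delta>0$ or $\Delta=-1$.
\begin{enumerate}
\item If $1\leq s\leq p_1$, $1\leq t\leq p_2$ and $\delta(s,t)\geq0$, then $q(s,t)>0$.
\item Fix subspaces $U_0,V_0$ of dimensions $s_0,t_0$ with $\delta(s_0,t_0)<0$. In the linear space of samples having the zero block $(U_0,V_0)$, almost every sample is stable.
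\end{enumerate}
\end{proposition}

The case $s_0=t_0=0$ recovers the almost sure existence of $\hat K$. The general case is an analogue of Lange's conjecture on extensions of vector bundles, proved by \citet{rt}.

\subsection{The moment thresholds}

\begin{definition}
Let
\[
q_*=\min\{q(s,t):1\leq s<p_1,\ 1\leq t<p_2,\ \delta(s,t)>0\},
\]
with $q_*=\infty$ if $p_1=p_2=2$, which is the only case where the set is empty. Let $\kappa_2=1$, $\kappa_4=8/3$, and $\kappa_d=d-5/4$ for $d=3$ and $d\geq5$. Define
\begin{align*}
\alpha&=\begin{cases}q_*/2&\text{if }d=1,\\ \min\{q_*/2,\ \kappa_d\Delta/d^2\}&\text{if }d\geq2,\end{cases}\\
\beta&=\min\{\alpha,\ (np_2-p_1+1)/2,\ (np_1-p_2+1)/2\}.
\end{align*}
\end{definition}

Both numbers are finite, and both are positive by Proposition \ref{prop:generic}. The main result is the following, in which $\|\cdot\|$ is the spectral norm.

\begin{proposition}\label{prop:main}
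Under \eqref{eq:assume}, for every positive definite $\Sigma$ and every $\gamma>0$,
\[
\E\|\hat K\|^\gamma<\infty\iff\gamma<\alpha,\qquad\quad
\E\|\hat K^{-1}\|^\gamma<\infty\iff\gamma<\beta .
\]
Moreover, there is a $c>0$ such that $\Pr(\|\hat K\|>x)\geq cx^{-\alpha}$ and $\Pr(\|\hat K^{-1}\|>x)\geq cx^{-\beta}$ for all large $x$.
\end{proposition}

Informally, the terms arise as follows. A sample is within $\epsilon$ of having a given size of zero block of positive excess with probability of order $\epsilon^{q(s,t)}$. If the block has $s<p_1$ and $t<p_2$, the fitted variance in the opposite block is then typically of order $\epsilon^{-2}$. This gives the term $q_*/2$. Blocks that span all rows or all columns inflate only $\hat K^{-1}$. They give the last two terms of $\beta$, which are the inverse-Wishart thresholds that would apply if one Kronecker factor were known.

When $d\geq2$ there are also proper blocks of zero excess, as in the introductory example. A single such block leads to an exponent no smaller than $(d-1)\Delta/d^2$. However, for $d\geq3$ these blocks can be nested, and a large $\hat K$ is more likely to result from several nested blocks that are moderately small than from one that is very small. The most likely configuration has three nested blocks if $d=4$ and two if $d=3$ or $d\geq 5$. This is the source of the constants $8/3$ and $5/4$.

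\begin{corollary}\label{cor:special}\
\begin{enumerate}
\item $\hat K$ has a finite mean, and finite risk under Stein's loss, if and only if $\alpha>1$. It has finite squared-error risk if and only if $\alpha>2$.
\item If $p_1=p_2=m$, then $\alpha=(n-2)\kappa_m$.
\item If $\Delta=-1$, then $\alpha=\beta=1/2$.
\end{enumerate}
\end{corollary}

\section{Moments of core shrinkage estimators}

\subsection{The size of the empirical Bayes weight}

For a fixed weight $w\in(0,1]$, the estimator $(1-w)S+w\hat K$ lies between $w\hat K$ and $S+\hat K$ in the Loewner order, so its moment threshold is $\alpha$. The empirical Bayes weight could behave differently, because a sample that inflates $\hat K$ also has a nearly singular core. \citet{hmz} choose $\hat w$ to maximize
\[
L=\frac{\Gamma_p((n+\nu)/2)}{\Gamma_p(\nu/2)}\,w^{\nu p/2}(1-w)^{np/2}\det\{(1-w)\hat C+wI_p\}^{-(\nu+n)/2},
\]
where $\nu=p+1+nw/(1-w)$ and $\Gamma_p$ is the multivariate gamma function. We extend $L$ to $w=1$ by continuity and let $\hat w$ be any measurable choice of a maximizer over $(0,1]$. Write $\hat c_1\leq\cdots\leq\hat c_p$ for the eigenvalues of $\hat C$, and put
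\[
z=\frac{p(p+1)}{n+p+1}.
\]

\begin{proposition}\label{prop:weight}
If $\hat c_{\lceil z\rceil}>0$, which holds almost surely, then $L$ attains its maximum. There is a constant $A$, depending only on $n$ and $p$, such that every maximizer satisfies
\[
\hat c_{\lceil z\rceil}/A\ \leq\ \hat w\ \leq\ A\,\hat c_{\lfloor z\rfloor+1}.
\]
\end{proposition}

When $z$ is not an integer the two indices agree, and $\hat w$ is within a constant factor of a single ordered eigenvalue of the core. The weight therefore stays away from zero if fewer than $z$ of these eigenvalues are small.

\subsection{Tails and risk}

\begin{proposition}\label{prop:cse}
Under \eqref{eq:assume}, for every positive definite $\Sigma$:
\begin{enumerate}
\item $\E\|\hat\Sigma\|^\gamma<\infty$ for $0<\gamma<\alpha$.
\item $\E\|\hat\Sigma\|^\alpha=\infty$ in each of the following cases: $n\leq p/3$; $d=1$ and $n\leq3p+3$; $\alpha\leq2$.
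\item If $p>4$, then $\hat\Sigma$ has finite moments of all orders if and only if $n\geq p^2$.
\end{enumerate}
\end{proposition}

Thus in the small samples for which it was designed, the core shrinkage estimator has exactly the moment threshold of its target. The last case of item 2 answers the question with which we began.

\begin{corollary}\label{cor:risk}
The core shrinkage estimator has a finite mean if and only if $\alpha>1$, and finite squared-error risk if and only if $\alpha>2$.
\end{corollary}

Heavy tails are not peculiar to these two estimators. Call an estimator \emph{equivariant} if it is defined on the stable samples and transforms as $\hat K$ does in Proposition \ref{prop:stable}.

\begin{corollary}\label{cor:equiv}
If $p>4$, then every continuous, positive definite, equivariant estimator has an infinite moment of order $q_*/2$. If $\Delta=-1$, then continuity is automatic, and no positive definite equivariant estimator has a finite mean.
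\end{corollary}

\section{Numerical examples}

Table \ref{tab:n3} evaluates the formulas of Section 2.2 for $n=3$. The thresholds are not monotone in the dimensions and can change abruptly. For $25\times10$ data both estimators have finite squared-error risk, while for $26\times10$ data neither has a mean. The second case belongs to the infinite sequence $(2,2),(4,2),(10,4),(26,10),\ldots$, generated by $(p_1,p_2)\mapsto(3p_1-p_2,p_1)$. Every member has $\Delta=4$ and $d=2$, and so $\alpha\leq1$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$(p_1,p_2)$&$\Delta$&$d$&$q_*$&$\alpha$&$\beta$\\\hline
$(2,2)$&4&2&$\infty$&1&1\\
$(3,2)$&5&1&3&3/2&3/2\\
$(4,2)$&4&2&5&1&1\\
$(3,3)$&9&3&8&7/4&7/4\\
$(4,4)$&16&4&11&8/3&8/3\\
$(8,3)$&$-1$&1&1&1/2&1/2\\
$(5,7)$&31&1&8&4&4\\
$(25,10)$&25&5&6&3&3\\
$(26,10)$&4&2&3&1&1
\end{tabular}
\caption{Moment thresholds of $\hat K$ and $\hat K^{-1}$ for samples of size $n=3$.}
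\label{tab:n3}
\end{table}

For $2\times2$ data, $\alpha=n-2$. At $n=4$ the sample covariance is nonsingular and has finite squared-error risk, while the core shrinkage estimator has infinite risk at every $\Sigma$, including the separable ones.

The simulation study of \citet{hmz} uses the dimensions $(5,7)$ and $(13,17)$ with $p_2\leq n\leq3p/2$. For these dimensions $\alpha=3n-5$ and $\alpha=8n-14$ respectively, and by Proposition \ref{prop:cse} these are also the exact thresholds for $\hat\Sigma$ in that range. The risks in that study are therefore finite. For the $99\times13$ matrices of their speech example, the smallest sample size satisfying \eqref{eq:assume} is $n=8$. At that size $\alpha=14$ and $\beta=3$.

\section{Discussion}

Existence of the separable MLE and finiteness of its risk have different thresholds, and core shrinkage does not close the gap between them. When $n$ is well above the existence threshold, $\alpha$ is large and the tails affect only high moments. Near the existence threshold, an average of simulated losses may be estimating an infinite quantity, and $\alpha$ can be computed in advance to check this. Corollary \ref{cor:equiv} shows that in some dimensions a finite risk requires giving up equivariance or positive definiteness. The partial trace estimator studied by \citet{mh} gives up the former. It has the same trace as $S$ and hence has all moments.

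Our constants are not uniform in the dimensions, so the results complement the concentration bounds cited in the introduction and do not replace them. We have also not found the exact threshold of $\hat\Sigma$ for $n<p^2$ outside the cases of Proposition \ref{prop:cse}(2). There we know only that it is at least $\alpha$, and that it is finite if $p>4$. Finally, the same questions can be asked for arrays with three or more index sets, where instability is no longer described by a single zero block.

\appendix
\section*{Proofs}

We write $Y[i,j]\in\R^n$ for the vector of $(i,j)$ entries of a sample, and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $p_1,p_2,n,\Sigma$ and on arrays fixed during a construction. When $d\geq2$ we put $\bar p_j=p_j/d$ and $\Delta_0=\Delta/d^2$, which is a positive integer by \eqref{eq:assume}.

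For a pair $\xi=(\xi_1,\xi_2)$ of square matrices let $\xi\cdot Y=\xi_1Y+Y\xi_2$. Let $\mathcal P$ be the space of pairs of symmetric matrices with trace zero, and for $\xi\in\mathcal P$ let $F_Y(\xi)=|e^{\xi_1}Ye^{\xi_2}|^2$. If $K=\lambda\,e^{-2\xi_2}\otimes e^{-2\xi_1}$, then
\[
\log\det K+\tr(K^{-1}S)=p\log\lambda+F_Y(\xi)/(n\lambda).
\]
So $\hat K$ is found by minimizing $F_Y$ and setting $\lambda=F_Y(\xi)/(np)$.

\begin{proof}[Proof of Proposition \ref{prop:stable}]
The samples that are not stable form a closed set, by compactness of the Grassmannians. Let $Y$ be stable, let $\xi\in\mathcal P$ be nonzero with eigenvalues $\lambda_i$ and $\mu_j$, and let $X$ be $Y$ expressed in the eigenbases. Then
\[
F_Y(\tau\xi)=\sum_{i,j}e^{2\tau(\lambda_i+\mu_j)}|X[i,j]|^2 .
\]
Suppose that $X[i,j]=0$ whenever $\lambda_i+\mu_j>0$. For each $u\in\R$, the rows with $\lambda_i>u$ and the columns with $\mu_j>-u$ then form a zero block. Its excess is nonpositive, and integrates over $u$ to $\tr(\xi_1)/p_1+\tr(\xi_2)/p_2=0$. So for almost every $u$ the block is $p_1\times0$ or $0\times p_2$. This forces $\xi_1$ and $\xi_2$ to be scalar and hence zero, a contradiction.

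Thus $F_Y$ is strictly convex and tends to infinity along every ray. By convexity and compactness of the unit sphere, there is a $T$ with $F_Y(\xi)>F_Y(0)$ for all $|\xi|=T$. This inequality persists for nearby samples, so minimizers exist and are locally bounded. Transforming $Y$ and $K$ as in the statement preserves stability and changes the objective by a constant. We may therefore move any minimizer to $\xi=0$, where strict convexity along rays shows that it is unique. Equivariance follows, and continuity follows from uniqueness and local boundedness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $s,t\geq1$ and $\delta=\delta(s,t)\geq0$. Put $x=s/p_1$, $y=t/p_2$ and
\[
\psi(u,v)=\Delta uv+\delta(p_1^2u+p_2^2v).
\]
Substituting $1-x=y-\delta$ and $1-y=x-\delta$ shows that $q(s,t)=\psi(x,y)$. We claim that $\psi$ is nondecreasing in each argument on $[0,x]\times[0,y]$ and that $\psi(x,y)>0$. This is clear if $\Delta>0$. If $\Delta=-1$ then $d=1$, and so $\delta>0$. In this case
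\[
\partial\psi/\partial u\ \geq\ \Delta y+\delta p_1^2=(np_1-p_2)t+p_1s-p_1^2 .
\]
The right side is an integer greater than $-1$, so it is nonnegative. The other derivative is treated in the same way, and $\psi(x,y)\geq\psi(0,y)>0$. This proves item 1.

Let $\mathcal W$ be the space in item 2, and suppose $Y\in\mathcal W$ is not stable. Choose a zero block $(U,V)$ of $Y$ with $s,t\geq1$ whose excess $\delta\geq0$ is maximal among all zero blocks. Let $s'=\dim(U\cap U_0)$ and $t'=\dim(V\cap V_0)$, and let $f_1$ and $f_2$ be the codimensions of $U+U_0$ and $V+V_0$.

The subspaces $U$ with these dimensions form a manifold of dimension
\[
s'(s_0-s')+(s-s')(p_1-s)=s(p_1-s)-s'f_1,
\]
and similarly for $V$. Each pair $(U,V)$ imposes $n(st-s't')$ independent linear conditions on $\mathcal W$. The samples admitting such a pair are therefore the image of a manifold of dimension $\dim\mathcal W-e$, where
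\[
e=q(s,t)-(ns't'-s'f_1-t'f_2).
\]
There are finitely many possibilities for $(s,t,s',t')$, so it suffices to show that $e>0$.

If $s't'=0$, then $e\geq q(s,t)>0$. Otherwise put $x'=s'/p_1$ and $y'=t'/p_2$. Both $(U\cap U_0,V+V_0)$ and $(U+U_0,V\cap V_0)$ are zero blocks of $Y$. Their excesses are at most $\delta$ and sum to $\delta+\delta(s_0,t_0)<2\delta$. Hence $f_2/p_2\geq x'-\delta$ and $f_1/p_1\geq y'-\delta$, with at least one inequality strict. It follows that
\[
ns't'-s'f_1-t'f_2<\psi(x',y')\leq\psi(x,y)=q(s,t).\qedhere
\]
\end{proof}

We use two lemmas. The first is Schur's lemma for stable samples.

\begin{lemma}\label{lem:schur}
Let $M$ and $M'$ be stable samples of $a_1\times a_2$ and $a_1'\times a_2'$ matrices, with $a_1/a_2=a_1'/a_2'$. If $AM'+MB=0$, then $A$ and $B$ are both zero or both invertible.
\end{lemma}

\begin{proof}
The pair $(\ker A^\top,\im B)$ is a zero block of $M$, with excess $\rank(B)/a_2-\rank(A)/a_1$. The pair $(\im A^\top,\ker B)$ is a zero block of $M'$, whose excess is a negative multiple of the first. Neither excess is positive, so both vanish. By stability, each pair consists of a zero subspace and a whole space. Unless $A$ and $B$ are zero, the first pair shows that they are surjective and the second that they are injective.
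\end{proof}

\begin{lemma}\label{lem:kappa}
For positive integers $m_0,\ldots,m_r$ with $r\geq1$ and sum $d$, let $f(m)=\sum_{k<l}(l-k+1)m_km_l$. The minimum of $f(m)/(2r)$ is $\kappa_d$. It is attained by $(1,1)$ if $d=2$, by $(1,1,1,1)$ if $d=4$, and by $(1,d-2,1)$ otherwise.
\end{lemma}

\begin{proof}
The stated sequences give $\kappa_d$. Expanding $f$ around $m_k=1$ gives
\[
f(m)\geq r(r+1)(r+5)/6+b_r(d-r-1),\qquad b_r=\min_k\sum_{l\neq k}(|l-k|+1)\geq2r .
\]
So $f(m)/(2r)\geq d+(r+1)(r-7)/12$. This equals $d-1$ if $r=1$, and is at least $d-5/4$ for all $r\neq3$. For $r=3$ we have $b_3=7$ and $f(m)/6\geq8/3+7(d-4)/6$, which exceeds $d-5/4$ when $d\geq5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}: finiteness]
The density of $Y$ is bounded by a multiple of an isotropic normal density, and $\hat K$ is homogeneous of degree two. By polar coordinates, and because $2\beta<np$, it suffices to prove integrability with respect to Lebesgue measure on the stable samples with $|Y|\leq1$.

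\medskip\noindent\emph{Step 1: a large $\hat K$ forces small blocks.}
Write $\hat\Sigma_1=O_1\,\mathrm{diag}(e^{2a_i})O_1^\top$ and $\hat\Sigma_2=O_2\,\mathrm{diag}(e^{-2b_j})O_2^\top$, so that the eigenvalues of $\hat K$ are $e^{2(a_i-b_j)}$. Let $X=O_1^\top YO_2$ and
\[
\pi_{ij}=e^{2(b_j-a_i)}|X[i,j]|^2/(np).
\]
By \eqref{eq:lik}, the table $\pi$ has row sums $1/p_1$ and column sums $1/p_2$.

Place row $i$ at $a_i$ and column $j$ at $b_j$ on the real line, and let $\prec$ be the resulting order of the $p_1+p_2$ indices, with ties broken arbitrarily. For each gap $v$ between consecutive indices, let $g_v$ be its length, $s_v$ the number of rows to its left, $t_v$ the number of columns to its right, and $\delta_v=\delta(s_v,t_v)$. Let $P_v$ be the total of $\pi$ over those rows and columns. Let $P_v'$ be its total over the rows to the right and the columns to the left. The marginal sums and the bound $|Y|\leq1$ give
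\[
P_v-P_v'=\delta_v,\qquad P_v'\leq e^{-2g_v}.
\]
If $\delta_v<0$, then $P_v'\geq1/p$ and so $g_v\leq\log p$. If $\delta_v=0$, then $P_v\leq e^{-2g_v}$.

Put $G_v=\lfloor g_v\rfloor$ if $\delta_v\geq0$, and $G_v=0$ otherwise. For any two indices define
\[
\rho(x,y)=\sum_vG_v+\max_{v:\,\delta_v=0}G_v,
\]
where $v$ ranges over the gaps between $x$ and $y$, and an empty maximum is zero. Let $\rho^+(x,y)$ equal $\rho(x,y)$ if $x\prec y$ and zero otherwise. Both $\rho$ and $\rho^+$ satisfy the triangle inequality. Since $|X[i,j]|=\sqrt{np\,\pi_{ij}}\,e^{a_i-b_j}$ and $|X[i,j]|\leq1$, we have
\begin{equation}\label{eq:box}
|X[i,j]|\leq\sqrt{np}\;e^{-\rho^+(i,j)}\quad\text{for every row $i$ and column $j$.}
\end{equation}
Every gap between the smallest $b_j$ and the largest $a_i$, when these are in increasing order, has $s_v<p_1$ and $t_v<p_2$. Therefore
\begin{equation}\label{eq:gain}
\|\hat K\|\lesssim\exp\Big(2\sum_{v:\,s_v<p_1,\,t_v<p_2}G_v\Big),\qquad
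\|\hat K^{-1}\|\lesssim\exp\Big(2\sum_vG_v\Big).
\end{equation}

\medskip\noindent\emph{Step 2: the volume of samples with small blocks.}
Fix the order and the integers $G_v$. Let $\mathcal A$ be the set of $Y$ that satisfy \eqref{eq:box} for some orthogonal $O_1,O_2$. We show that $\mathrm{vol}(\mathcal A)\lesssim e^{-\Phi(\rho)}$ uniformly in $G$, where
\[
\Phi(\rho)=n\sum_{i\prec j}\rho(i,j)-\sum_{i<i'}\rho(i,i')-\sum_{j<j'}\rho(j,j').
\]
Here $i,i'$ range over rows and $j,j'$ over columns.

Let $\mathcal R_1$ consist of the matrices $e^H$ with $H$ skew-symmetric and $|H_{ii'}|\leq\eta e^{-\rho(i,i')}$, where $\eta>0$ is small and depends only on $p$. The exponential map is a diffeomorphism near zero, so $\mathcal R_1$ has Haar measure $\gtrsim\exp\{-\sum_{i<i'}\rho(i,i')\}$. The triangle inequality, applied to the power series, gives $|R_{ii'}|\leq2e^{-\rho(i,i')}$ for $R\in\mathcal R_1$. Define $\mathcal R_2$ in the same way for columns.

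Let $\mathcal B$ be the set of $X$ satisfying \eqref{eq:box} with the right side multiplied by $4p$. Its volume is $\asymp\exp\{-n\sum_{i\prec j}\rho(i,j)\}$. If $X$ satisfies \eqref{eq:box}, then $R_1^\top XR_2\in\mathcal B$ for all $R_1\in\mathcal R_1$ and $R_2\in\mathcal R_2$, by the triangle inequality for $\rho^+$. Fubini's theorem now gives
\[
\mathrm{vol}(\mathcal B)=\int\mathrm{Haar}\{(O_1,O_2):O_1^\top YO_2\in\mathcal B\}\,dY\geq\mathrm{vol}(\mathcal A)\,\mathrm{Haar}(\mathcal R_1)\,\mathrm{Haar}(\mathcal R_2),
\]
which is the required bound.

\medskip\noindent\emph{Step 3: summation.}
The function $\Phi$ is linear in $\rho$, and $\rho=\sum_vG_v\rho_v+\sum_{h\geq1}\rho^{(h)}$. Here $\rho_v$ indicates that two indices are separated by gap $v$, and $\rho^{(h)}$ indicates that they are separated by some gap with $\delta_v=0$ and $G_v\geq h$. We have $\Phi(\rho_v)=q(s_v,t_v)$.

Gaps with $\delta_v=0$ occur only if $d\geq2$. Suppose $r\geq1$ of them have $G_v\geq h$. They cut the indices into segments containing $m_k\bar p_1$ rows and $m_k\bar p_2$ columns, where $m_0,\ldots,m_r$ are positive integers with sum $d$. Then $\Phi(\rho^{(h)})=\Delta_0\sum_{k<l}m_km_l$, and the sum of $\Phi(\rho_v)$ over these $r$ gaps is $\Delta_0\sum_{k<l}(l-k)m_km_l$. The total is $\Delta_0f(m)\geq2r\kappa_d\Delta_0$, by Lemma \ref{lem:kappa}. Summing over $h$ gives
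\[
\Phi(\rho)\geq\sum_{v:\,\delta_v>0}q(s_v,t_v)G_v+\sum_{v:\,\delta_v=0}2\kappa_d\Delta_0G_v .
\]
The coefficient of $G_v$ is at least $2\alpha$ if $s_v<p_1$ and $t_v<p_2$. It is at least $2\beta>0$ in all cases, because $q(s,p_2)=s(np_2-p_1+s)\geq np_2-p_1+1$, and similarly for $q(p_1,t)$. By \eqref{eq:gain}, the integrals of $\|\hat K\|^\gamma$ for $\gamma<\alpha$ and of $\|\hat K^{-1}\|^\gamma$ for $\gamma<\beta$ are bounded by convergent geometric series in $G$, one for each of finitely many orders.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}: divergence]
It suffices to prove the lower bounds on the tail probabilities. We construct sets of samples near a block diagonal sample, using a linear slice transverse to the group action. Such slices are standard in the local study of quiver representations \citep{lp}.

\medskip\noindent\emph{Step 4: reduction to a slice.}
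Partition the rows into groups $I_0,\ldots,I_r$ and the columns into groups $J_0,\ldots,J_r$, and write $Y_{kl}$ for the blocks of a sample. Fix a block diagonal sample $M$. For $k\neq l$ define
\[
\partial_{kl}(A,B)=AM_{ll}+M_{kk}B,\qquad A\in\R^{I_k\times I_l},\ B\in\R^{J_k\times J_l},
\]
and let $\mathcal E_{kl}$ be the orthogonal complement of the image of $\partial_{kl}$. Suppose that $\partial_{kl}$ is injective for $k<l$, and let
\[
\mathcal L=\{Y':Y'_{kl}\in\mathcal E_{kl}\text{ for all }k<l\}.
\]
Consider the map $(\xi,Y')\mapsto(I+\xi_1)Y'(I+\xi_2)$, where $\xi_1,\xi_2$ are strictly block upper triangular and $Y'\in\mathcal L$. Its derivative at $(0,M)$ is bijective, so it is a diffeomorphism near that point. The density of $Y$ is bounded below on bounded sets. Hence there is an $\eta_0>0$ with the following property. If $\mathcal D\subset\mathcal L$ is measurable and lies within $\eta_0$ of $M$, then with probability $\gtrsim\mathrm{vol}_{\mathcal L}(\mathcal D)$ we have $Y=AY'B$, with $Y'\in\mathcal D$ and with $A,B$ in a fixed small neighborhood of the identity.

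Let $T_\epsilon$ multiply block $(k,l)$ by $\epsilon^{l-k}$. This is a row and column transformation. We will construct sets $\mathcal D_\epsilon$ of volume $\asymp\epsilon^Q$ such that, for $Y'\in\mathcal D_\epsilon$ and $X=T_\epsilon^{-1}Y'$, the eigenvalues of $\hat K(X)$ are bounded away from zero and infinity. Samples that are not stable form a null set and may be ignored. By equivariance, for all small $\epsilon$,
\begin{equation}\label{eq:lower}
\Pr(\|\hat K^{-1}\|\gtrsim\epsilon^{-2r})\gtrsim\epsilon^Q,\qquad
\Pr(\|\hat K\|\gtrsim\epsilon^{-2r})\gtrsim\epsilon^Q .
\end{equation}
The first bound requires $I_0$ and $J_r$ to be nonempty, and the second requires this of $I_r$ and $J_0$. Each gives a lower bound on the tail with exponent $Q/(2r)$.

\medskip\noindent\emph{Step 5: positive excess.}
Let $\delta(s,t)>0$, and take $r=1$, $|I_0|=s$ and $|J_1|=t$. The block $(1,0)$ has excess $-\delta(s,t)<0$, so by Proposition \ref{prop:generic} there is a stable $Z$ with $Z_{10}=0$. Let $M$ be its block diagonal part.

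If $\partial_{01}(A,B)=0$, then the nilpotent pair $\xi$ whose only nonzero blocks are $A$ and $B$ satisfies $\xi\cdot Z=0$. By Lemma \ref{lem:schur}, $\xi=0$. So $\partial_{01}$ is injective and $\dim\mathcal E_{01}=q(s,t)$. Replacing $Z$ by $(I+\xi_1)Z(I+\xi_2)$, with $\xi$ strictly block upper triangular, adds an arbitrary element of the image of $\partial_{01}$ to $Z_{01}$ and changes no other block. We may therefore assume that $Z_{01}\in\mathcal E_{01}$.

Fix any block $B^0$ of the shape of $Z_{10}$ with $|B^0|<\eta_0/2$. Let $\mathcal D_\epsilon$ consist of the $Y'\in\mathcal L$ with
\[
|Y'_{kk}-M_{kk}|<\eta\ \ (k=0,1),\qquad|Y'_{10}-B^0|<\eta,\qquad|Y'_{01}/\epsilon-Z_{01}|<\eta .
\]
Its volume is $\asymp\epsilon^{q(s,t)}$. For small fixed $\eta$ and all small $\epsilon$, the sample $X=T_\epsilon^{-1}Y'$ lies in a compact neighborhood of $Z$ consisting of stable samples. By continuity of $\hat K$, \eqref{eq:lower} holds with $Q=q(s,t)$. A minimizer in the definition of $q_*$ gives the exponent $q_*/2$ for both $\hat K$ and $\hat K^{-1}$. The choices $(s,t)=(1,p_2)$ and $(p_1,1)$, for which $J_0$ or $I_1$ is empty, give the last two terms of $\beta$.

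\medskip\noindent\emph{Step 6: zero excess.}
Let $d\geq2$, let $m_0,\ldots,m_r$ be the minimizer in Lemma \ref{lem:kappa}, and take $|I_k|=m_k\bar p_1$ and $|J_k|=m_k\bar p_2$. For almost every block diagonal $M$, the blocks $M_{kk}$ are stable, by Proposition \ref{prop:generic}. Also, no two of them are related by invertible row and column transformations, because an orbit has dimension at most $m_k^2(\bar p_1^2+\bar p_2^2)<nm_k^2\bar p_1\bar p_2$. Fix such an $M$. By Lemma \ref{lem:schur}, every $\partial_{kl}$ is injective, and so $\dim\mathcal E_{kl}=m_km_l\Delta_0\geq1$.

Call a sample $N$ \emph{balanced} if $\sum_iN_iN_i^\top=np_2I$ and $\sum_iN_i^\top N_i=np_1I$. Applying \eqref{eq:lik} to each block, we may assume that $M$ is balanced. Choose $\Xi^0$ whose blocks with $|k-l|=1$ lie in $\mathcal E_{kl}$ and have a common positive norm, whose other blocks are zero, and with $|\Xi^0|<\eta_0/2$. Let $\mathcal D_\epsilon$ consist of the $Y'\in\mathcal L$ with
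\[
|Y'_{kk}-M_{kk}|<\eta,\qquad|Y'_{lk}-\Xi^0_{lk}|<\eta,\qquad|\epsilon^{-(l-k+1)}Y'_{kl}-\Xi^0_{kl}|<\eta\qquad(k<l).
\]
Its volume is $\asymp\epsilon^Q$ with $Q=\Delta_0f(m)=2r\kappa_d\Delta_0$. It remains to bound $\hat K(X)$ for $X=T_\epsilon^{-1}Y'$.

We have $X=N+\epsilon\,\Xi$, where $N$ is block diagonal, $\Xi$ has zero diagonal blocks, and $|N-M|+|\Xi-\Xi^0|\lesssim\eta$. By continuity of $\hat K$ on each diagonal block, a block diagonal transformation close to the identity makes $N$ balanced. We apply it and keep the same notation. Then $|N-M|+|\Xi-\Xi^0|\leq\eta'$, where $\eta'\to0$ as $\eta\to0$.

Let $\mathcal Z\subset\mathcal P$ consist of the pairs $\zeta$ such that, for some scalars $\zeta^{(k)}$, the first matrix is diagonal with value $\zeta^{(k)}$ on $I_k$, and the second is diagonal with value $-\zeta^{(k)}$ on $J_k$. For these pairs $\zeta\cdot N=0$ and $(\zeta\cdot\Xi)_{kl}=(\zeta^{(k)}-\zeta^{(l)})\Xi_{kl}$. The kernel of $\xi\mapsto\xi\cdot M$ on $\mathcal P$ is exactly $\mathcal Z$. Indeed, the off-diagonal blocks of such a $\xi$ vanish because the $\partial_{kl}$ are injective. Each diagonal pair can be made singular by subtracting a multiple of $(I,-I)$, and it is then zero by Lemma \ref{lem:schur}.

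Let $\xi\in\mathcal P$ have $|\xi|=1$. Write $\xi=\zeta+\omega$ with $\zeta\in\mathcal Z$ and $\omega\perp\mathcal Z$, and put $\theta=|\omega|+\epsilon|\zeta|$, so that $\theta\geq\epsilon$. Then
\[
\xi\cdot X=\omega\cdot M+\epsilon\,\zeta\cdot\Xi^0+O((\eta'+\epsilon)\theta).
\]
The first two terms are orthogonal, by the definition of $\mathcal E_{kl}$. Also $|\omega\cdot M|\gtrsim|\omega|$, and $|\zeta\cdot\Xi^0|\gtrsim|\zeta|$ because $\sum_km_k\zeta^{(k)}=0$ and all adjacent blocks of $\Xi^0$ are nonzero. So $|\xi\cdot X|\gtrsim\theta$ when $\eta$ and $\epsilon$ are small.

Next, the map $X\mapsto\xi\cdot X$ is self-adjoint, and $\langle\xi\cdot N,N\rangle=0$ because $N$ is balanced. Therefore
\[
\langle\xi\cdot X,X\rangle=2\epsilon\langle\omega\cdot N,\Xi\rangle+\epsilon^2\langle\xi\cdot\Xi,\Xi\rangle .
\]
We have $\langle\omega\cdot M,\Xi^0\rangle=0$. We also have $\langle\zeta\cdot\Xi^0,\Xi^0\rangle=0$, because $|\Xi^0_{kl}|=|\Xi^0_{lk}|$. Hence
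\[
|\langle\xi\cdot X,X\rangle|\lesssim\epsilon\eta'|\omega|+\epsilon^2(|\omega|+\eta')\lesssim(\eta'+\epsilon)\theta^2 .
\]
There is a $c>0$ such that $e^{2\lambda}\geq1+2\lambda+c\lambda^2$ for $|\lambda|\leq2$. Applying this to the eigenvalues of $X\mapsto\xi\cdot X$ gives
\[
F_X(\xi)-F_X(0)\geq2\langle\xi\cdot X,X\rangle+c\,|\xi\cdot X|^2>0
\]
for small fixed $\eta$ and all small $\epsilon$. By convexity along rays, the minimizer of $F_X$ has norm less than one. Since $|X|\asymp1$, the eigenvalues of $\hat K(X)$ are bounded away from zero and infinity. So \eqref{eq:lower} holds with $Q/(2r)=\kappa_d\Delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:special}]
Stein's loss is $\tr(\hat K\Sigma^{-1})-\log\det(\hat K\Sigma^{-1})-p$. The logarithm is integrable because $\alpha,\beta>0$, so item 1 follows from Proposition \ref{prop:main}.

If $p_1=p_2=m$, then every pair in the definition of $q_*$ has $st\geq2(m-1)$. The identity $q=\psi(x,y)$ from the proof of Proposition \ref{prop:generic} gives $q(s,t)\geq(n-2)st$. So $q_*/2\geq(n-2)(m-1)\geq(n-2)\kappa_m$, which proves item 2.

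If $\Delta=-1$, then $d=1$ and we may assume $p_1>p_2$. The integer $p_0=np_2-p_1$ satisfies $p_0p_1=p_2^2-1$, so $1\leq p_0<p_2$. The pair $(s,t)=(p_2,p_2-p_0)$ has excess $1/p$ and $q(s,t)=p_2^2-p_0p_1=1$. Thus $q_*=1$. The last two terms of $\beta$ are positive multiples of $1/2$, and item 3 follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weight}]
We have $\max(0,p-n)<z<p$, and $\hat C$ almost surely has rank $\min(n,p)$. So $\hat c_{\lceil z\rceil}>0$ almost surely. With $u=w/(1-w)$ and $\nu=p+1+nu$,
\begin{align}
2\log L={}&2\log\frac{\Gamma_p((n+\nu)/2)}{\Gamma_p(\nu/2)}+p(p+1)\log u-(n+p+1)\sum_j\log(u+\hat c_j)\nonumber\\
&-nu\sum_j\log(1+\hat c_j/u).\label{eq:logL}
\end{align}
The last term lies in $[-np,0]$, since $\sum_j\hat c_j=p$. The first term is bounded for $u\leq1$, and by Stirling's formula it equals $np\log u$ plus a convergent remainder as $u\to\infty$. Hence $L$ extends continuously to $w=1$. Moreover, uniformly in $w\in(0,1]$ and in $\hat C$,
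\[
2\log L=(n+p+1)\Lambda(\log w)+O(1),\qquad\Lambda(v)=zv-\sum_j\max(v,\log\hat c_j).
\]
The slope of $\Lambda$ is at least $z-\lceil z\rceil+1>0$ for $v<\log\hat c_{\lceil z\rceil}$. It is at most $z-\lfloor z\rfloor-1<0$ for $v>\log\hat c_{\lfloor z\rfloor+1}$. So $L\to0$ as $w\to0$, and a maximizer exists. Any maximizer is within $O(1)$ of maximizing $\Lambda(\log w)$, which gives
\[
\min(1,\hat c_{\lceil z\rceil})\lesssim\hat w\lesssim\hat c_{\lfloor z\rfloor+1}.
\]
Finally, $\hat c_{\lceil z\rceil}\leq p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cse} and Corollary \ref{cor:risk}]
We have $\hat w\|\hat K\|\leq\|\hat\Sigma\|\leq\|S\|+\|\hat K\|$. The second inequality gives item 1.

For the lower bounds we use Steps 5 and 6 above. Let $h$ be the number of entries not constrained to vanish in $Z$ or $M$ respectively. Thus
\[
h=p-(p_1-s)(p_2-t)\ \text{ in Step 5},\qquad h=p\sum_km_k^2/d^2\ \text{ in Step 6}.
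\]
Almost every choice of $Z$ or $M$ is allowed, and the subsequent normalizations preserve rank. So we may assume that its sample covariance has rank $\min(n,h)$. On the constructed events, the eigenvalues of $\hat C$ are those of $\hat K(X)^{-1}S(X)$, and so are comparable to those of $S(X)$. For small $\eta$ and $\epsilon$, the largest $\min(n,h)$ of them are bounded away from zero. Since $n>p-z$, Proposition \ref{prop:weight} gives $\hat w\gtrsim1$ provided that
\begin{equation}\label{eq:support}
h>p-z=\frac{np}{n+p+1}.
\end{equation}
In that case the bound for $\|\hat K\|$ in \eqref{eq:lower} also holds for $\|\hat\Sigma\|$.

In Step 5 the block $(1,0)$ has negative excess, so $h>3p/4$ and \eqref{eq:support} holds for $n\leq3p+3$. In Step 6 there are at most four diagonal blocks, so $h\geq p/4$ and \eqref{eq:support} holds for $n\leq p/3$. This proves the first two cases of item 2.

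Now let $\alpha\leq2$. If $\alpha=q_*/2$, then $q(s,t)\geq st(n-p_1-p_2)\geq st(n-p)$ gives $n\leq p+4\leq3p+3$. Otherwise $\kappa_d\Delta_0\leq2$, so either $d=2$ and $\Delta_0\leq2$, or $d=3$ and $\Delta_0=1$. Also,
\[
n=\frac{\bar p_1^2+\bar p_2^2+\Delta_0}{\bar p_1\bar p_2}\leq(2+\Delta_0)\,p/d^2 .
\]
For $d=3$ this gives $n\leq p/3$. For $d=2$ it gives $n\leq p$, and \eqref{eq:support} holds because $h=p/2$. This completes item 2. Corollary \ref{cor:risk} follows from items 1 and 2.

For item 3, first let $n\geq p^2$. Then $z<1$ and $\hat w\leq A\hat c_1$. Since $\hat c_1\hat K\preceq S$, we have $\hat\Sigma\preceq(1+A)S$, and all moments are finite.

If $n<p^2$, use Step 5 with $(s,t)=(p_1-1,p_2-1)$, which has positive excess because $p>4$. Here $h=p-1$, so \eqref{eq:support} holds for $n<p^2-1$, and some moment of $\hat\Sigma$ is infinite.

There remains the case $n=p^2-1$, in which $z=1$. The block $(1,0)$ is a single entry. Choose $B^0\in\R^n$ outside the span of the other $p-1$ entries of $Z$. Since $X_{10}=\epsilon Y'_{10}$, for small $\eta$ we have $\hat c_1\asymp\epsilon^2$ and $\hat c_2\gtrsim1$ on the constructed event. Differentiating \eqref{eq:logL} gives, for $u\leq1$,
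\[
u\,\frac{\partial(2\log L)}{\partial u}=p(p+1)\frac{\hat c_1}{u+\hat c_1}+O\big(u\log(e/u)\big).
\]
For small $\epsilon$ this is positive on $0<u\leq\hat c_1^{2/3}$. So $\hat w\gtrsim\epsilon^{4/3}$ and $\|\hat\Sigma\|\gtrsim\epsilon^{-2/3}$ with probability $\gtrsim\epsilon^{q(s,t)}$. Again some moment is infinite.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
In Step 5 the only properties of $\hat K$ used were equivariance, continuity and positive definiteness on the stable samples. This gives the first statement.

Let $\Delta=-1$, so that $d=1$ and $p>4$. Let $Y$ be stable and suppose that $AY+YB=0$. One of $p_1,p_2$ is odd, so $A$ or $B$ has a real eigenvalue. Subtracting a multiple of $(I,-I)$ and applying Lemma \ref{lem:schur} shows that $(A,B)$ is a multiple of $(I,-I)$. The map $(A,B)\mapsto AYB^\top$ therefore has rank $p_1^2+p_2^2-1=np$ at the identity. It is a submersion and has a smooth local section, so every equivariant estimator is continuous at $Y$. Finally, $q_*=1$ by Corollary \ref{cor:special}.
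\end{proof}

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2021)]{akrs}
Am\'endola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM J. Appl. Algebra Geom.} 5, 304--337.

\bibitem[Beltr\'an et~al.(2023)]{bbv}
Beltr\'an, C., Breiding, P. and Vannieuwenhoven, N. (2023). The average condition number of most tensor rank decomposition problems is infinite. \emph{Found. Comput. Math.} 23, 433--491.

\bibitem[Dawid(1981)]{dawid}
Dawid, A.~P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. \emph{Biometrika} 68, 265--274.

\bibitem[Demmel(1988)]{demmel}
Demmel, J.~W. (1988). The probability that a numerical analysis problem is difficult. \emph{Math. Comp.} 50, 449--480.

\bibitem[Derksen and Makam(2021)]{dm}
Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.} 5, 338--365.

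\bibitem[Drton et~al.(2021)]{dkh}
Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49, 2721--2754.

\bibitem[Dutilleul(1999)]{dutilleul}
Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. \emph{J. Stat. Comput. Simul.} 64, 105--123.

\bibitem[Franks et~al.(2026)]{forw}
Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54, 93--119.

\bibitem[He and Cheng(2026)]{hc}
He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

\bibitem[Hoff et~al.(2022)]{hmz}
Hoff, P., McCormack, A. and Zhang, A.~R. (2022). Core shrinkage covariance estimation for matrix-variate data. arXiv:2207.12484.

\bibitem[King(1994)]{king}
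King, A.~D. (1994). Moduli of representations of finite-dimensional algebras. \emph{Quart. J. Math.} 45, 515--530.

\bibitem[Le~Bruyn and Procesi(1990)]{lp}
Le~Bruyn, L. and Procesi, C. (1990). Semisimple representations of quivers. \emph{Trans. Amer. Math. Soc.} 317, 585--598.

\bibitem[McCormack and Hoff(2023)]{mh}
McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

\bibitem[Russo and Teixidor i Bigas(1999)]{rt}
Russo, B. and Teixidor i Bigas, M. (1999). On a conjecture of Lange. \emph{J. Algebraic Geom.} 8, 483--496.

\bibitem[Schofield(1992)]{schofield}
Schofield, A. (1992). General representations of quivers. \emph{Proc. London Math. Soc.} 65, 46--64.

\bibitem[Sung and Hoff(2025)]{sh}
Sung, B. and Hoff, P.~D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

\end{thebibliography}

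\end{document}
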